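# Equilibrium Uniqueness in Large Fading MIMO Interference Systems: Diffuse Interference in Place of Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the multi-link MIMO game in which each link selects a transmit covariance matrix to maximize its own mutual information. The general conditions known to give a unique Nash equilibrium require weak interference. We show that, under independent fading, the interference may be arbitrarily strong if it is spread over many interferers. Consider $L$ fully connected Rayleigh-fading links with fixed numbers of antennas, a common SNR and a common INR. With probability tending to one as $L\to\infty$, the equilibrium is unique for all values of the SNR and the INR simultaneously, and iterative water-filling converges to it geometrically from every initial condition.

For unequal levels we introduce a diffuseness parameter $d$, which plays the role of the number of comparable interferers per link. Under Rayleigh fading, uniqueness and convergence then fail with probability $O(L(\log d/d)^3)$. If instead the direct channels are fixed, of any nonzero rank, with the ratio of their second to their largest singular value bounded away from one, then $d$ of order $\log L$ suffices. This order cannot be reduced.

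**Index Terms**—MIMO systems, cochannel interference, Nash equilibrium, iterative water-filling, random matrices.

## I. INTRODUCTION

When several multiple-input multiple-output (MIMO) links share a band without coordination, each of them can treat the others as noise and water-fill over its whitened channel [2], [3]. The steady states of this process are the Nash equilibria of a multi-link game. If there is only one equilibrium and it attracts every trajectory, then the operating point of the network is determined by the channels alone.

Arslan, Demirkol, and Song [1] proved that an equilibrium always exists. They also proved that it is unique when the direct channels have full column rank and all interference-to-noise ratios (INRs) lie below an unspecified small threshold. Under the same conditions they obtained convergence of best-response process with vanishing step sizes. Scutari, Palomar, and Barbarossa [6], [7] made the threshold explicit and removed the rank condition, extending work on parallel scalar channels [4], [5]. For invertible direct channels they require a matrix of interference-to-signal ratios to have spectral radius below one. Their conditions for tall or rank-deficient channels are more restrictive. Related conditions follow from variational inequalities [8].

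These are all weak-interference results, and Hong and Luo [9] single out the removal of this restriction as a problem for future work. Some hypothesis is unavoidable, since iterative water-filling can oscillate [10]. Yet best-response process converged in all 4000 Rayleigh-fading runs reported in [1]. The spectral radius condition does not account for such behavior in large networks, where it forces the ratio of INR to signal-to-noise ratio (SNR) to be $O(1/L)$; see Example 3.1.

In this paper, we replace weak interference by *diffuse* interference, a condition that allows arbitrarily large INRs. For fixed numbers of antennas, we prove uniqueness and global geometric convergence in three settings.

- For Rayleigh fading with a common SNR and a common INR, which is the simulation model of [1], both properties hold at every SNR and every INR simultaneously, with probability tending to one as the number of links $L$ grows.
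- For Rayleigh fading with any prescribed SNRs and $d$-diffuse INRs, they fail with probability $O(L(\log d/d)^3)$.
- For fixed direct channels and independent isotropic cross channels with light tails, they fail with probability at most $CLe^{-cm^2d}$. The margin $m$ is bounded away from zero if each link has either a separated dominant mode or a mean signal-to-interference-plus-noise ratio (SINR) bounded away from zero.

We also show that $d$ must in general be of order $\log L$ in the third setting, and at least a power of $L$ in the second.

Two facts drive the proofs. First, a link cannot change its total power, so its effect on the other receivers has mean zero, and the effects of different links largely cancel. Second, the sensitivity of water-filling to a *relative* change in interference is bounded by the inverse of an eigenvalue gap, whatever the power levels. Fixed-point iterations need not be contractive at every profile, so we construct one well-separated equilibrium and show that the best response contracts distances to that point.

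Several ingredients come from earlier work. Bounding the norm of a random interaction matrix is a standard route to uniqueness in large Lotka–Volterra systems [12]. Our leave-one-out argument follows the idea used by Zhong and Boumal [11] for phase synchronization. The eigenvector calculations adapt classical perturbation arguments, including that of Davis and Kahan [15]. Among random interference games, the closest work is that of Bistritz and Leshem [13], who prove convergence to approximate equilibria in a large channel-selection game. Almost sure uniqueness is known for parallel multiple access channels [14], where the game has a potential.

Section II describes the model. Section III states the uniqueness results, and Section IV applies them to link adjustment. Section V gives the lower bounds on $d$, and Section VI concludes. Most proofs are in the appendices.

## II. SYSTEM MODEL

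We use the model of [1]. There are $L\ge2$ links, each with $N_t\ge2$ transmit and $N_r\ge1$ receive antennas. Link $k$ has SNR $\rho_k>0$. The INR from transmitter $l$ at receiver $k$ is $\eta_{k,l}\ge0$, with $\eta_{k,k}:=0$. The channel matrices $H_{k,l}$ are $N_r\times N_t$, and $H_{k,k}\neq0$.

Each link chooses $Q_k$ from the set $\Phi$ of $N_t\times N_t$ positive semidefinite matrices of unit trace. For a profile $Q\in\Phi^L$, its utility is
$$U_k(Q)=\log_2\det\big(I+\rho_kR_k^{-1/2}H_{k,k}Q_kH_{k,k}^\dagger R_k^{-1/2}\big),\qquad R_k=I+\sum_{l}\eta_{k,l}H_{k,l}Q_lH_{k,l}^\dagger .$$

We normalize by the nominal interference-plus-noise level $r_k:=1+\sum_l\eta_{k,l}$. Put
$$p_{k,l}:=\eta_{k,l}/r_k,\qquad G_k:=\sqrt{\rho_k/r_k}\,H_{k,k},$$
$$S_k(Q):=R_k/r_k=I+\sum_l p_{k,l}\big(H_{k,l}Q_lH_{k,l}^\dagger-I\big).\tag{1}$$
The matrix $S_k(Q)$ is always positive definite. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm.

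Our probabilistic results use the following assumptions.

**(A1)** The cross channels $H_{k,l}$, $k\ne l$, are independent. Each satisfies $E[HXH^\dagger]=\operatorname{trace}(X)I$ for all Hermitian $X$, and $E\|H\|^{2j}\le j!\,K^j$ for all integers $j\ge1$, where $K\ge1$ is a constant.

**(A2)** The INRs are *$d$-diffuse* for some $d\ge2$. This means that, for all $k$ and $l$,
$$p_{k,l}\le 1/d,\qquad \sum_{j}p_{j,l}^2\le 1/d .$$

Since $\sum_lp_{k,l}<1$, (A2) also gives $\sum_lp_{k,l}^2\le1/d$.

In the *Rayleigh model*, all entries of all channel matrices, direct ones included, are independent standard circularly symmetric complex Gaussians. Then (A1) holds with $K=N_tN_r$, because $E\|H\|_F^{2j}=K(K+1)\cdots(K+j-1)$. We call the system *symmetric* if $\rho_k=\rho$ and $\eta_{k,l}=\eta$ for all $k\neq l$.

*Example 2.1:* If every link interferes with $n\ge 2$ links and is interfered with by $n$ links, all at a common INR, then (A2) holds with $d=n$. In particular, a symmetric system with $L\ge3$ has $d=L-1$. If the $L-1$ INRs at each receiver are within a factor $\beta$ of one another, we can take $d=(L-1)/\beta^2$, provided this is at least 2. None of these values of $d$ depends on how large the INRs are.

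Throughout, $c$ and $C$ denote positive constants that depend only on $N_t$, $N_r$ and $K$. They may change from line to line.

## III. UNIQUENESS OF NASH EQUILIBRIUM

For positive definite $S$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M=G_k^\dagger S^{-1}G_k$. The water-filling solution is
$$W_k(S):=\phi_\mu(M),\qquad \phi_\mu(\lambda):=\max\{\mu-1/\lambda,0\},\quad\phi_\mu(0):=0,$$
where $\mu$ is chosen to make the trace one. The unique best response of link $k$ is $BR_k(Q)=W_k(S_k(Q))$ [2], [7]. The equilibria are the fixed points of $BR=(BR_1,\dots,BR_L)$.

For positive weights $\tau=(\tau_1,\dots,\tau_L)$, let $\|X\|_\tau^2:=\sum_k\tau_k\|X_k\|_F^2$. For $\kappa\in(0,1)$, we call the game *$\kappa$-stable* with weights $\tau$ if it has an equilibrium $Q^*$ such that
$$\|BR(Q)-Q^*\|_\tau\le\kappa\|Q-Q^*\|_\tau\qquad\text{for all }Q\in\Phi^L.\tag{2}$$
Applying (2) to any other equilibrium shows that **a $\kappa$-stable game has exactly one equilibrium**.

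### A. A Deterministic Criterion

With the eigenvalues as above, define
$$g_k(S):=\max\Big\{\frac{\lambda_1}{1+\lambda_1},\,1-\frac{\lambda_2}{\lambda_1}\Big\},\qquad h_k(S):=\max\big\{0,\ \min\{g_k(S),\,2\lambda_{\min}(S)-1\}\big\}.$$
We call $h_k(S)$ the *margin* of link $k$ at $S$.

**Lemma 3.1:** For all positive definite $S$ and $S'$,

1. $|h_k(S)-h_k(S')|\le4\|S-S'\|_F$,
2. $h_k(S)\,\|W_k(S)-W_k(S')\|_F\le8\sqrt{N_t}\,\|S-S'\|_F$.

*Proof:* See Appendix I.

In part 2, nothing is assumed about the margin at $S'$. This is what makes our results global.

Let $\Lambda:=12\sqrt{N_t}$. Define a linear operator $\mathcal A_\tau$ on $L$-tuples of *traceless* Hermitian matrices by
$$(\mathcal A_\tau X)_k:=\sum_l\frac{p_{k,l}}{\sqrt{\tau_k\tau_l}}\,H_{k,l}X_lH_{k,l}^\dagger .$$
Its operator norm is taken with respect to the unweighted Frobenius norm on tuples. Taking $X_l=\sqrt{\tau_l}(Q_l-Q_l')$ gives, for all profiles $Q$ and $Q'$,
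$$\sum_k\tau_k^{-1}\|S_k(Q)-S_k(Q')\|_F^2\le\|\mathcal A_\tau\|^2\,\|Q-Q'\|_\tau^2.\tag{3}$$

**Proposition 3.1:** Suppose that $\Lambda\|\mathcal A_\tau\|\le\kappa<1$, and that some equilibrium $Q^*$ satisfies $h_k(S_k(Q^*))\ge\tau_k$ for all $k$. Then the game is $\kappa$-stable with weights $\tau$.

*Proof:* Part 2 of Lemma 3.1, with $S=S_k(Q^*)$, gives
$$\|BR_k(Q)-Q_k^*\|_F\le\Lambda\tau_k^{-1}\|S_k(Q)-S_k(Q^*)\|_F.$$
Square, multiply by $\tau_k$, sum over $k$, and use (3). ∎

This contains the uniqueness statement of [1, Prop. 3.1], without its rank condition. Indeed, as the INRs tend to zero, $\|\mathcal A_\tau\|\to0$ for fixed $\tau$, the matrices $S_k$ tend to $I$ uniformly, and the margins stay bounded away from zero. We now show that the criterion also holds far from this limit.

### B. Fading Channels

Let $\delta_k:=1-\lambda_2(H_{k,k}^\dagger H_{k,k})/\lambda_1(H_{k,k}^\dagger H_{k,k})$ be the relative gap of the direct channel. Let $s_k:=\rho_k\|H_{k,k}\|^2/r_k$ be the mean SINR of its dominant mode. Then
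$$h_k(I)=\max\{\delta_k,\ s_k/(1+s_k)\}>0 .$$

**Proposition 3.2:** Fix the SNRs, the INRs and the nonzero direct channels, and let $m:=\min_kh_k(I)$. Assume (A1) and (A2). For every $\kappa\in(0,1/2]$, the game is $\kappa$-stable with equal weights, with probability at least
$$1-CL\exp(-c\,\kappa^2m^2d).$$

*Proof:* See Appendix II.

Thus, if the gaps $\delta_k$ are bounded below, then $O(\log L)$ comparable interferers per link give uniqueness with high probability, however large the INRs are.

When the direct channels also fade, a few links have small gaps. The next two propositions are our main results. They make no assumption on gaps or on power levels.

**Proposition 3.3:** Consider the Rayleigh model with any fixed SNRs and any fixed INRs satisfying (A2). For every $\kappa\in(0,1/2]$, the game is $\kappa$-stable with weights in $[1/d,1]$, with probability at least
$$1-CL\Big(\frac{\log d}{\kappa^2d}\Big)^3 .$$

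*Proof:* See Appendix III.

In a symmetric system, the probability of multiple equilibria is therefore $O(L^{-2}\log^3L)$, uniformly in $\rho$ and $\eta$. The levels may even be chosen after the channels are known.

**Proposition 3.4:** Consider the symmetric Rayleigh model with $N_t$ and $N_r$ fixed. With probability tending to one as $L\to\infty$, the channel matrices are such that the game is $\frac12$-stable with equal weights for *every* $\rho>0$ and *every* $\eta\ge0$.

*Proof:* See Appendix IV.

For such channels, the small threshold $\bar\eta$ of [1, Prop. 3.1] can be replaced by $+\infty$ within the symmetric family.

*Example 3.1:* Let $N_t=N_r$. The condition of [6], [7] is that the matrix with entries $\Gamma_{k,l}=(\eta_{k,l}/\rho_k)\|H_{k,k}^{-1}H_{k,l}\|^2$ has spectral radius below one. In the symmetric Rayleigh model, the set $J=\{k:\|H_{k,k}\|^2\le2K\}$ has at least $L/3$ elements with probability tending to one. For distinct $k,l\in J$ we have $\Gamma_{k,l}\ge\eta\|H_{k,l}\|^2/(2K\rho)$. By Chernoff's bound, every row sum of this principal submatrix is at least $cL\eta/\rho$ with probability tending to one, and then so is the spectral radius of $\Gamma$. That condition thus needs $\eta/\rho=O(1/L)$, while Proposition 3.4 has no restriction on $\eta/\rho$.

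*Example 3.2:* There is a gain even when there is no gap. Take a symmetric system with $H_{k,k}=I$, Rayleigh cross channels and fixed $\rho$. Then $1/m=1+(1+(L-1)\eta)/\rho$. Proposition 3.2 gives uniqueness with probability tending to one for $\eta/\rho\le c/\sqrt{L\log L}$. The spectral radius condition again needs $\eta/\rho=O(1/L)$.

## IV. DECENTRALIZED LINK ADJUSTMENT

The best-response process of [1] is
$$Q_k(t+1)=(1-\alpha_k(t))Q_k(t)+\alpha_k(t)BR_k(Q(t)),\qquad\alpha_k(t)\in[0,1].$$
The choice $\alpha_k(t)=1$ is iterative water-filling. In a $\kappa$-stable game, the step sizes need not tend to zero.

**Proposition 4.1:** Suppose that the game is $\kappa$-stable with weights $\tau$, and let $Q(0)$ be any profile.

1. If $\alpha_k(t)=\alpha(t)$ for all $k$, then
$$\|Q(t)-Q^*\|_\tau\le\|Q(0)-Q^*\|_\tau\prod_{s<t}\big(1-(1-\kappa)\alpha(s)\big).$$
2. Let the $\alpha_k(t)$ be possibly random, with conditional mean $a_k\alpha(t)$ given the past. Assume that the $a_k$ are positive constants and that $\alpha(t)$ is deterministic with $\sum_t\alpha(t)=\infty$. Then $Q(t)\to Q^*$ almost surely.

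*Proof:* Part 1 follows from (2) and the triangle inequality. For part 2, put
$$e_k=\|Q_k(t)-Q_k^*\|_F^2,\qquad f_k=\|BR_k(Q(t))-Q_k^*\|_F^2,\qquad V(t)=\sum_k\tau_ke_k/a_k.$$
By convexity, the next value of $e_k$ is at most $e_k+\alpha_k(t)(f_k-e_k)$. By (2), $\sum_k\tau_kf_k\le\kappa^2\sum_k\tau_ke_k$. Hence
$$E[V(t+1)\mid\text{past}]\le\big(1-(1-\kappa^2)\alpha(t)\min_ka_k\big)V(t).$$
So $V$ is a nonnegative supermartingale whose mean tends to zero, and it tends to zero almost surely. ∎

Part 2 covers links that wake up at random, each with its own frequency.

*Example 4.1:* In the symmetric Rayleigh model with $L\ge16$, take $\kappa=L^{-1/4}$ in Proposition 3.3. With probability at least $1-CL^{-1/2}\log^3L$, iterative water-filling satisfies
$$\max_k\|Q_k(t)-Q_k^*\|_F\le\sqrt2\,L^{1-t/4}$$
for every $t$ and every initial profile. Five rounds therefore give an error that vanishes as $L\to\infty$, at any prescribed SNR and INR.

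## V. HOW DIFFUSE THE INTERFERENCE MUST BE

The next result shows that $d$ has to grow with $L$.

**Proposition 5.1:** Let $N_t=N_r=2$, let $L$ be even, and let $d\ge2$. Group the links in pairs, with INR $1/d$ inside each pair and zero otherwise, so that (A2) holds. Let the cross channels be Rayleigh.

1. If $H_{k,k}=\operatorname{diag}\{1,2^{-1/2}\}$ and $\rho_k=1/2$ for all $k$, then $m\ge1/2$, and the equilibrium is unique with probability at most $\exp(-cLe^{-6d})$.
2. In the Rayleigh model with $\rho_k=1/(2d)$ for all $k$, the equilibrium is unique with probability at most $\exp(-cLd^{-6})$.

*Proof:* See Appendix V.

By part 1, uniqueness can fail with probability tending to one when $d\le(\log L)/7$. The order $\log L$ in Proposition 3.2 is therefore optimal for fixed margin. In the Rayleigh model, $d\gg L^{1/3}\log L$ always suffices, while $d\ll L^{1/6}$ need not. We have not determined the exact exponent.

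## VI. CONCLUSIONS

Weak interference is not needed for a unique, globally attracting equilibrium in large fading MIMO networks. In the symmetric Rayleigh model, these properties hold at all signal and interference levels with probability tending to one. For unequal levels they hold with high probability when the interference is sufficiently diffuse, and for direct channels with a fixed margin the required diffuseness is of order $\log L$.

The constants in our bounds are not optimized, and the bounds are not informative for networks as small as those simulated in [1]. We have not treated gradient-play or arbitrary unrelated update schedules under strong interference.

## APPENDIX I
## PROOF OF LEMMA 3.1

We drop the index $k$ and use primes for quantities evaluated at $S'$. Put $\epsilon=\|S-S'\|_F$ and $\nu=\operatorname{rank}G$.

*Part 1.* Suppose that $S,S'\succeq I/2$. Then $e^{-2\epsilon}S\preceq S'\preceq e^{2\epsilon}S$, so
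$$|\log(\lambda_i/\lambda_i')|\le2\epsilon\qquad(i\le\nu),\tag{4}$$
and the remaining eigenvalues vanish. Each of the two terms defining $g$ thus changes by at most $4\epsilon$, and $2\lambda_{\min}-1$ changes by at most $2\epsilon$. If instead one of the matrices, say $S'$, has $\lambda_{\min}(S')<1/2$, then $h(S')=0$ and $h(S)\le2\epsilon$.

*A relative perturbation bound.* Again let $S,S'\succeq I/2$. Let $u_i$ and $v_j$, $i,j\le\nu$, be orthonormal eigenvectors of $M$ and $M'$ for the nonzero eigenvalues. Both families span $(\ker G)^\perp$. Hence the numbers $w_{ij}=|u_i^\dagger v_j|^2$ have unit row and column sums, and every real function $f$ with $f(0)=0$ satisfies
$$\|f(M)-f(M')\|_F^2=\sum_{i,j}w_{ij}\big(f(\lambda_i)-f(\lambda_j')\big)^2.\tag{5}$$

The vectors $x_i=\lambda_i^{-1/2}S^{-1/2}Gu_i$ are orthonormal, and so are the vectors $y_j=(\lambda_j')^{-1/2}(S')^{-1/2}Gv_j$. Put $D=S^{-1/2}(S'-S)(S')^{-1/2}$. From $M-M'=G^\dagger S^{-1}(S'-S)(S')^{-1}G$ we get
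$$(\lambda_i-\lambda_j')\,u_i^\dagger v_j=\sqrt{\lambda_i\lambda_j'}\;x_i^\dagger Dy_j .$$
Since $|\log(a/b)|\le|a-b|/\sqrt{ab}$ for $a,b>0$, it follows that
$$\sum_{i,j}w_{ij}\log^2(\lambda_i/\lambda_j')\le\|D\|_F^2\le4\epsilon^2.\tag{6}$$

*Part 2.* Write $h=h(S)$, and assume $h>0$. The diameter of $\Phi$ is $\sqrt2\le\sqrt{N_t}$, so the claim holds if $\epsilon\ge h/8$. Assume $\epsilon<h/8$. By part 1, $h(S')\ge h/2$. Therefore $S,S'\succeq I/2$, and both $g(S)$ and $g(S')$ are at least $h/2$.

Water-filling uses a single stream exactly when $1+1/\lambda_1\le1/\lambda_2$. This is equivalent to $1-\lambda_2/\lambda_1\ge\lambda_1/(1+\lambda_1)$. There are two cases.

First, suppose that one of the two solutions uses several streams. The argument is symmetric, so let it be $W(S)$. Then
$$\mu\le1+1/\lambda_1=1/g(S)\le2/h.$$
The function $\phi_\mu$ is $\mu$-Lipschitz in $\log\lambda$. By (5) and (6),
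$$\|\phi_\mu(M)-\phi_\mu(M')\|_F\le2\mu\epsilon.$$
The matrix $\phi_{\mu'}(M')-\phi_\mu(M')$ is semidefinite, so its Frobenius norm is at most the absolute value of its trace. That trace equals the trace of $\phi_\mu(M)-\phi_\mu(M')$, whose absolute value is at most $2\sqrt{N_t}\,\mu\epsilon$. Hence
$$\|W(S)-W(S')\|_F\le2(1+\sqrt{N_t})\mu\epsilon\le8\sqrt{N_t}\,\epsilon/h .$$

Second, suppose that both solutions use one stream. Then $1-\lambda_2/\lambda_1=g(S)\ge h$. For $2\le i\le\nu$, (4) gives
$$\log(\lambda_1'/\lambda_i)\ge\log(\lambda_1/\lambda_2)-2\epsilon\ge3h/4.$$
By (6),
$$\|u_1u_1^\dagger-v_1v_1^\dagger\|_F^2=2\sum_{i\ge2}w_{i1}\le2\Big(\frac{8\epsilon}{3h}\Big)^2,$$
which is within the claimed bound. ∎

## APPENDIX II
## PROOF OF PROPOSITION 3.2

We first prove two lemmas that are also used in the later appendices.

### A. Concentration

We use the matrix Bernstein inequality [16, Thm. 6.2]. It states that if $Y_i$ are independent, centered, Hermitian $n\times n$ matrices with $E[Y_i^j]\preceq\frac{j!}{2}R^{j-2}\Sigma_i$ for all $j\ge2$, where $\Sigma_i\succeq0$, then
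$$P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big)\le n\exp\Big(\frac{-x^2/2}{\|\sum_i\Sigma_i\|+Rx}\Big).$$

**Lemma II.1:** Assume (A1) and (A2), and let $0<x\le1$.

1. Fix $\tau$ and put $b_{k,l}=p_{k,l}/\sqrt{\tau_k\tau_l}$. If all the numbers $b_{k,l}$, $\sum_jb_{k,j}^2$ and $\sum_jb_{j,l}^2$ are at most $v$, then $P(\|\mathcal A_\tau\|>x)\le CL\,e^{-cx^2/v}$.
2. For any fixed profile $Q$ and any $k$, $P(\|S_k(Q)-I\|_F>x)\le Ce^{-cdx^2}$.

*Proof:* For part 1, represent $\mathcal A_\tau$ by a real block matrix in orthonormal bases. Its self-adjoint dilation $\begin{pmatrix}0&\mathcal A_\tau\\ \mathcal A_\tau^T&0\end{pmatrix}$ has dimension at most $L(N_t^2+N_r^2)$ and largest eigenvalue $\|\mathcal A_\tau\|$. It is a sum of independent terms $Y_{k,l}$, one for each cross channel. These terms are centered, because $E[HXH^\dagger]=0$ for traceless $X$.

Let $P_{k,l}$ be the projection onto output block $k$ and input block $l$. The term $Y_{k,l}$ is supported on these blocks and has norm at most $b_{k,l}\|H_{k,l}\|^2$. Thus
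$$E[Y_{k,l}^j]\preceq j!(Kb_{k,l})^jP_{k,l}\preceq\tfrac{j!}{2}(Kv)^{j-2}\cdot2K^2b_{k,l}^2P_{k,l}.$$
Since $\|\sum_{k,l} b_{k,l}^2P_{k,l}\|\le v$, the Bernstein inequality gives the claim.

For part 2, the terms $Y_l=p_{k,l}(H_{k,l}Q_lH_{k,l}^\dagger-I)$ in (1) are independent and centered. Their norms are at most $p_{k,l}\max\{\|H_{k,l}\|^2,1\}$. Hence
$$E[(\pm Y_l)^j]\preceq\tfrac{j!}{2}(K/d)^{j-2}\cdot4K^2p_{k,l}^2I.$$
Apply the inequality with both signs, and use $\sum_lp_{k,l}^2\le1/d$ and $\|\cdot\|_F\le\sqrt{N_r}\|\cdot\|$. ∎

### B. Truncated Responses and Leaving One Link Out

Define
$$T_k(S):=\frac{I}{N_t}+\chi_k(S)\Big(W_k(S)-\frac I{N_t}\Big)\in\Phi,\qquad\chi_k(S):=\min\{1,h_k(S)/\tau_k\}.$$
We have
$$T_k(S)-T_k(S')=\chi_k(S)\big(W_k(S)-W_k(S')\big)+\big(\chi_k(S)-\chi_k(S')\big)\big(W_k(S')-I/N_t\big).$$
Every element of $\Phi$ is within distance 1 of $I/N_t$. By Lemma 3.1, $T_k$ is therefore Lipschitz with constant $(8\sqrt{N_t}+4)/\tau_k\le\Lambda/\tau_k$.

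Let $F_k(Q):=T_k(S_k(Q))$. If $\Lambda\|\mathcal A_\tau\|\le\kappa<1$, then (3) shows that $F$ is a $\kappa$-contraction of $\Phi^L$ in $\|\cdot\|_\tau$. It then has a unique fixed point $Q^\circ$. If in addition
$$h_k(S_k(Q^\circ))\ge\tau_k\quad\text{for all }k,\tag{7}$$
then $F(Q^\circ)=BR(Q^\circ)$. In that case $Q^\circ$ is an equilibrium, and the game is $\kappa$-stable by Proposition 3.1.

To verify (7), we remove the dependence of the fixed point on the channels into receiver $k$. We allow each $\tau_j$ to be a measurable function of $H_{j,j}$. Let $F^{(k)}$ be the map $F$ with its $k$-th component replaced by the constant $I/N_t$. Iterate $F^{(k)}$ from the profile $(I/N_t,\dots,I/N_t)$. Let $Q^{(k)}$ be the limit if it exists, and the initial profile otherwise.

By construction, $Q^{(k)}$ is a measurable function of the channels $H_{j,l}$ with $j\ne k$. Put $\hat S_k:=S_k(Q^{(k)})$. This matrix does not depend on $H_{k,k}$. Conditioning on the channels with $j\ne k$ and applying Lemma II.1 gives
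$$P(\|\hat S_k-I\|_F>x)\le Ce^{-cdx^2},\qquad0<x\le1.\tag{8}$$

**Lemma II.2:** Let $\kappa\le1/2$. If $\Lambda\|\mathcal A_\tau\|\le\kappa$ and $h_k(\hat S_k)\ge2\tau_k$ for all $k$, then the game is $\kappa$-stable with weights $\tau$.

*Proof:* The map $F^{(k)}$ is also a $\kappa$-contraction, so $Q^{(k)}$ is its fixed point. The maps $F$ and $F^{(k)}$ differ only in component $k$, by at most 1 in Frobenius norm. Therefore
$$\|Q^\circ-Q^{(k)}\|_\tau\le\kappa\|Q^\circ-Q^{(k)}\|_\tau+\sqrt{\tau_k},$$
and this distance is at most $2\sqrt{\tau_k}$. By (3),
$$\|S_k(Q^\circ)-\hat S_k\|_F\le2\|\mathcal A_\tau\|\tau_k\le\tau_k/4.$$
Part 1 of Lemma 3.1 now gives (7). ∎

### C. Completion of the Proof

Take $\tau_k=m/4$ for all $k$. Lemma II.1 applies with $v=16/(m^2d)$ and $x=\kappa/\Lambda$, and gives
$$P(\Lambda\|\mathcal A_\tau\|>\kappa)\le CLe^{-c\kappa^2m^2d}.$$
If $\|\hat S_k-I\|_F\le m/8$, then $h_k(\hat S_k)\ge m/2=2\tau_k$ by Lemma 3.1. By (8), this condition fails for some $k$ with probability at most $CLe^{-cm^2d}$. Lemma II.2 completes the proof. ∎

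## APPENDIX III
## PROOF OF PROPOSITION 3.3

For a nonzero positive semidefinite matrix $M$, write $\operatorname{gap}(M)=1-\lambda_2(M)/\lambda_1(M)$.

**Lemma III.1:** Let $H$ be a Rayleigh matrix, and let $S$ be fixed with $I/2\preceq S\preceq2I$. Then $P(\operatorname{gap}(H^\dagger S^{-1}H)\le x)\le Cx^3$ for all $x>0$.

*Proof:* The density of $S^{-1/2}H$ at $X$ is
$$\pi^{-N_tN_r}(\det S)^{N_t}\exp(-\operatorname{trace}X^\dagger SX).$$
This is at most $4^{N_tN_r}$ times the density of $\sqrt2H$. The gap is invariant under scaling, so it suffices to treat $S=I$ and $x<1$.

Let $n=\min\{N_t,N_r\}$. If $n=1$, the gap equals one. Otherwise the ordered nonzero eigenvalues have density proportional to [2]
$$\prod_{i\le n}\lambda_i^{|N_t-N_r|}e^{-\lambda_i}\prod_{i<j\le n}(\lambda_i-\lambda_j)^2 .$$
On the event in question, this is at most $x^2\lambda_1^Je^{-\lambda_1}$, where $J$ depends only on $N_t$ and $N_r$. Moreover, $\lambda_2$ ranges over an interval of length $x\lambda_1$, and the smaller eigenvalues lie in $[0,\lambda_1]$. Integration gives the bound. ∎

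Put $\theta=A\log d/(\kappa^2d)$, where $A\ge2$ is a constant to be chosen. Then $\theta\ge1/d$. We may assume $\theta\le1/16$, since otherwise the proposition is trivial for a large enough $C$. Until $A$ is chosen, no constant below depends on it. Define
$$\tau_k=\begin{cases}\delta_k/4,&\delta_k\ge\sqrt\theta,\\ \theta,&\delta_k<\sqrt\theta.\end{cases}$$
These weights are independent and lie in $[\theta,1/4]$. By Lemma III.1,
$$E[1/\tau_k]\le4E[1/\delta_k]+C\sqrt\theta\le C_0$$
for a constant $C_0$.

*The operator norm.* Consider the $2L$ sums
$$\sum_ld\,p_{k,l}^2/\tau_l\qquad\text{and}\qquad\sum_kd\,p_{k,l}^2/\tau_k.$$
By (A2), each such sum $Z$ has mean at most $C_0$ and has independent terms in $[0,1/(d\theta)]$. For $X\in[0,1]$ we have $E[e^X]\le e^{2E[X]}$. Hence $E[e^{d\theta Z}]\le e^{2C_0d\theta}$, and
$$P(Z>2C_0+1)\le e^{-d\theta}.$$

Suppose that all $2L$ sums are at most $2C_0+1$. Since every $\tau_k\ge\theta$, the hypothesis of part 1 of Lemma II.1 then holds with $v=(2C_0+1)/(d\theta)$. Conditioning on the direct channels, we obtain
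$$P(\Lambda\|\mathcal A_\tau\|>\kappa)\le CLe^{-c\kappa^2d\theta}=CLd^{-cA}.\tag{9}$$

*The margins.* By (8), the event $\mathcal E_k=\{\|\hat S_k-I\|_F\le\sqrt\theta/8\}$ fails with probability at most $Cd^{-cA}$. Suppose that it holds.

If $\delta_k\ge\sqrt\theta$, then Lemma 3.1 gives $h_k(\hat S_k)\ge\delta_k-\sqrt\theta/2\ge2\tau_k$.

If $\delta_k<\sqrt\theta$, then $\tau_k=\theta$, and $2\lambda_{\min}(\hat S_k)-1\ge15/16>2\theta$. So $h_k(\hat S_k)<2\tau_k$ is possible only if
$$\operatorname{gap}(H_{k,k}^\dagger\hat S_k^{-1}H_{k,k})<2\theta.$$

The matrix $\hat S_k$ is independent of $H_{k,k}$, and it lies between $I/2$ and $2I$ on $\mathcal E_k$. Conditioning on $\hat S_k$ and applying Lemma III.1 gives
$$P\big(h_k(\hat S_k)<2\tau_k\big)\le Cd^{-cA}+C\theta^3.\tag{10}$$

Choose $A$ so that $cA\ge3$ in (9) and (10). Then $d^{-cA}\le\theta^3$. By Lemma II.2 and a union bound, the failure probability is at most $CL\theta^3$. ∎

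## APPENDIX IV
## PROOF OF PROPOSITION 3.4

In a symmetric system, all $p_{k,l}$ with $k\ne l$ share a value $p\le2/L$. Also $G_k=u^{-1/2}H_{k,k}$, where $u=(1+(L-1)\eta)/\rho$. Let $Q^u:=(W_1(I),\dots,W_L(I))$ be the profile of responses to white interference. It depends only on $u$ and the direct channels.

*Reduction to finitely many profiles.* The eigenvectors of $Q_k^u$ do not depend on $u$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the nonzero singular values of $H_{k,k}$. Mode $j$ receives power exactly when $u\sum_{i<j}(\sigma_j^{-2}-\sigma_i^{-2})<1$. While the number of active modes stays constant, the powers are affine in $u$.

Thus $u\mapsto Q^u$ extends to a continuous piecewise affine map on $[0,\infty)$ with at most $L(N_t-1)$ breakpoints. Being bounded, it is constant on its last piece. Every $Q^u$ therefore lies in the convex hull of a set $\mathcal Q$ of at most $LN_t$ profiles, and $\mathcal Q$ is determined by the direct channels.

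*The good event.* By Lemma III.1, $P(\min_k\delta_k<L^{-2/5})\le CL^{-1/5}$ and $E[\delta_k^{-2}]\le C$. With Markov's inequality, this shows that with probability tending to one
$$\min_k\delta_k\ge L^{-2/5},\qquad\sum_k\delta_k^{-2}\le L\log L.\tag{11}$$

Put $\zeta=L^{-1/2}\log L$, and let $\mathcal A$ denote $\mathcal A_\tau$ with unit weights. Condition on the direct channels and apply Lemma II.1 at $\eta=1$, where $p=1/L$ and we can take $d=L$. Except with probability $CL^2e^{-c\log^2L}$, we have $\|\mathcal A\|\le\zeta/2$, and $\|S_k(Q)-I\|_F\le\zeta/2$ for all $k$ and all $Q\in\mathcal Q$.

Both $\mathcal A$ and $S_k(Q)-I$ are proportional to $p$, and $S_k$ is affine in $Q$. Hence, on this event and for all $\rho$ and $\eta$,
$$\|\mathcal A\|\le\zeta,\qquad\max_k\|S_k(Q^u)-I\|_F\le\zeta.\tag{12}$$

*The equilibrium.* Assume (11) and (12), and fix any $\rho$ and $\eta$. Give all links the weight $\theta=L^{-2/5}/2$. Each inequality below holds once $L$ exceeds a threshold that depends only on $N_t$.

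We have $\Lambda\|\mathcal A_\tau\|\le\Lambda\zeta/\theta\le1/2$. So the map $F$ of Appendix II is a $\frac12$-contraction in the unweighted Frobenius norm. Let $Q^\circ$ be its fixed point.

Since $h_k(I)\ge\delta_k\ge2\theta$, Lemma 3.1 gives $h_k(S_k(Q^u))\ge2\theta-4\zeta\ge\theta$. Thus $F_k(Q^u)=W_k(S_k(Q^u))$. Part 2 of Lemma 3.1, with $S=I$, then gives $\|F_k(Q^u)-Q_k^u\|_F\le\Lambda\zeta/\delta_k$. By (11),
$$\|Q^\circ-Q^u\|_F\le2\|F(Q^u)-Q^u\|_F\le2\Lambda\log^{3/2}L .$$
By (3) with unit weights and (12),
$$\|S_k(Q^\circ)-I\|_F\le\zeta\big(1+2\Lambda\log^{3/2}L\big)\le\theta/4 .$$
Therefore $h_k(S_k(Q^\circ))\ge\theta$ for every $k$. This is (7), so the game is $\frac12$-stable. ∎

## APPENDIX V
## PROOF OF PROPOSITION 5.1

The pairs play independent games, and each has an equilibrium. It suffices to show that one pair has two equilibria with probability at least $ce^{-6d}$ in part 1, and at least $cd^{-6}$ in part 2.

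For invertible $H_{k,k}$, the best response is the Frobenius projection onto $\Phi$ of $-Z_k$, where $Z_k=\rho_k^{-1}H_{k,k}^{-1}R_k(H_{k,k}^{-1})^\dagger$ [7, Eq. (11)]. This projection is nonexpansive and is unchanged when a multiple of $I$ is added to $Z_k$.

Write $q_k$ for the $(1,1)$ entry of $Q_k$. Suppose that for each link $k$ of a pair, with partner $l$, and for every $Q_l\in\Phi$,
$$Z_k=t_kI+\operatorname{diag}\{4q_l,2\}+D_k,\qquad t_k\in\mathbb R,\quad\|D_k\|_F\le1/4.\tag{13}$$
When $D_k=0$, the response is $\operatorname{diag}\{1,0\}$ for $q_l\le1/4$ and $\operatorname{diag}\{0,1\}$ for $q_l\ge3/4$. In general it is within $1/4$ of these matrices. The two disjoint compact convex sets
$$\{q_k\le1/4,\ q_l\ge3/4\}\qquad\text{and}\qquad\{q_k\ge3/4,\ q_l\le1/4\}$$
are therefore invariant under the continuous best-response map of the pair. By Brouwer's theorem, each contains an equilibrium.

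Let $B_0=\operatorname{diag}\{\sqrt2,0\}$. If $\|B-B_0\|_F\le1/50$, then for all $Q_l\in\Phi$,
$$\|2BQ_lB^\dagger-\operatorname{diag}\{4q_l,0\}\|_F\le2\big(2\sqrt2/50+1/2500\big)<1/8.\tag{14}$$

*Part 1.* Here $\delta_k=1/2$, and
$$Z_k=2I+\operatorname{diag}\{0,2\}+2BQ_lB^\dagger,\qquad B=d^{-1/2}H_{k,k}^{-1}H_{k,l}.$$
On the ball $\|B-B_0\|_F\le1/50$ we have $\|H_{k,k}B\|_F^2\le3$, so the density of $B$ there is at least $ce^{-3d}$. By (14) and independence, (13) holds for both links with probability at least $ce^{-6d}$.

*Part 2.* Here
$$Z_k=2d(H_{k,k}^\dagger H_{k,k})^{-1}+2BQ_lB^\dagger,\qquad B=H_{k,k}^{-1}H_{k,l}.$$
Consider the Hermitian matrices
$$tI+(2d)^{-1}\big(\operatorname{diag}\{0,2\}+D\big),\qquad t\in[1,2],\quad\|D\|_F\le1/8.$$
They form a set of four-dimensional volume at least $cd^{-3}$, and their eigenvalues lie in $[1/2,3]$. The matrix $(H_{k,k}^\dagger H_{k,k})^{-1}$ has a continuous positive density on the positive definite cone. It therefore falls in this set with probability at least $cd^{-3}$.

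Given such an $H_{k,k}$, the event $\|B-B_0\|_F\le1/50$ has conditional probability at least $c$. By (14) and independence, (13) holds for both links with probability at least $cd^{-6}$. ∎
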